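\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Minimax Regret of Dynamic Pricing on a Structured\\
Product Network: A Transposition Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller prices $N$ products for $T$ periods and knows only that the matrix of price sensitivities lies in a given convex, centrally symmetric set. Assuming that revenue is curved around an interior optimum, we bound the minimax regret above and below by one convex program. The program measures the cost of applying the transposed matrix when only the matrix itself can be applied. With unknown baseline demands, the bounds match up to constants for every ellipsoid and every set of column-wise constraints. They match up to a factor $\log N$ for every set with a polynomial-size description by linear, ellipsoidal and operator-norm constraints. They hold for all $N$ and $T$, and for linear and nonlinear demand alike. Known baselines are covered with a further factor $\log T$. We then show that the seller need not know which of $J$ such structures is correct: one policy attains the minimax regret of each, plus $\sqrt T$, up to a factor $J$ and logarithms. Among the frameworks of Keskin, Simchi-Levi and Talwai, off-diagonal sparsity turns out to be no easier than an unstructured network. Spectral sparsity has regret independent of $N$, and we determine its exponents in $T$.
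\end{abstract}

\section{Introduction}

A seller with many products has to learn how each price moves the demand for every product. There are $N^2$ such effects, and every price experiment forgoes revenue. The seller therefore relies on prior knowledge of the product network, such as which products can interact, how strong the interactions can be, or how they vary with product features. \citet{kst} asked how the size and structure of this network govern the cost of learning. They proposed three sparsity frameworks and proved a regret upper bound for each. They left open the cases of unknown baseline demands, nonlinear demand and more general noise.

This paper answers their question for a broad family of structures at once. Our starting point is the form of marginal revenue. If mean demand is $d_0+\Theta p$, then marginal revenue at the price vector $q$ is $(d_0+\Theta q)+\Theta^\top q$. Sales at $q$ reveal the first term, and a price move $x$ reveals $\Theta x$. The second term involves the \emph{transpose} of $\Theta$ and is not observed directly. The seller has to assemble it from price moves, using what is known about the network. We show that the cheapest way of doing so determines the minimax regret.

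\subsection{Related Work}

Multi-product pricing with demand learning was studied for a fixed number of products by \citet{kz} and \citet{denboer}. For a single product, \citet{kz} show that knowing one point of the demand curve reduces regret from order $\sqrt T$ to order $\log T$, and \citet{bz} show that linear models can suffice for nonlinear demand. Work on the role of dimension treats one structure at a time. Besides \citet{kst}, examples are low-rank demand \citep{mst} and contextual demand \citep{chai}. When structure is ignored and only revenue is observed, smooth strongly concave problems have regret of order $N\sqrt T$ up to logarithms \citep{adx,shamir}. The closest tight bound for networks is due to \citet{wbbr}, who treat a known interference graph with binary actions and rewards linear in the action.

There are also general theories of learning to decide. The upper and lower bounds of \citet{dec} differ by the estimation complexity of the model class. For networks this factor can be polynomial in $N$, which is the dependence we want to find. \citet{wsj} characterize optimal exploration for large horizons when only the final decision is scored. Our lower bound builds on the near-optimality of linear estimators over convex sets \citep{donoho,jn}, from which we take the idea of obtaining a Gaussian prior by duality. Those results fix the observation scheme, whereas a seller chooses it adaptively and pays for it. We also use the optimality conditions of Bayesian design \citep{cv}, the integration by parts behind the van Trees inequality \citep{gl}, and one-point gradient estimation \citep{fkm}. Lack of access to the transpose has been studied in numerical analysis by \citet{bhot}.

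Adapting to unknown structure generally costs a power of $T$ in bandit problems. This is known for H\"older smoothness \citep{lc}, kernel regularity \citep{ls} and linear dimension \citep{zn}. Our positive result uses the principle that testing is cheaper than estimation, which \citet{fkl} applied to contextual bandits. Its step-size rule comes from optimization with random models \citep{grvz,cs}, and its use of Gaussian anti-concentration resembles that of \citet{al}.

\subsection{Overview of Main Contributions}

First, we define the \emph{transposition cost} of a network structure and show that it characterizes the minimax regret (Theorem~\ref{thm:main}). Each period of our policy solves one convex program. The lower bound turns the dual of the same program into a prior under which no price experiment pays for itself. The upper bound allows unknown baselines, nonlinear demand and shocks with only two moments. Under our curvature condition, this settles the three extensions proposed by \citet{kst} for the structures we cover.

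Second, we show that adapting to an unknown structure costs no power of $T$ or $N$, once regret is at least of order $\sqrt T$ (Theorem~\ref{thm:adapt}).

Third, we evaluate the characterization. Column-wise constraints admit an explicit formula (Theorem~\ref{thm:column}). Off-diagonal sparsity has regret $\min\{T,N\sqrt T\}$, as does an unstructured network (Theorem~\ref{thm:off}). Under spectral sparsity the regret is bounded independently of $N$, and its exponent depends on the geometry of the assortment as well as on smoothness (Theorem~\ref{thm:spectral}).

\section{Model and Preliminaries}

As in \citet{kst}, prices lie in a Euclidean ball and price sensitivities are bounded in operator norm. We choose units so that both bounds equal one, and we impose no sign restrictions. In period $t\in[T]$ the seller posts $p_t\in\R^N$ with $\|p_t\|\le1$ and observes
\[
D_t=\bar D(p_t)+\epsilon_t .
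\]
Policies may be randomized. Given the past and the seller's current randomization, $\epsilon_t$ has mean zero and covariance at most $\sigma^2I$, where $\sigma>0$. Expected revenue is $r(p)=p\cdot\bar D(p)$. With $p^*$ its maximizer, the pseudo-regret is $\Delta_T=\sum_{t=1}^T(r(p^*)-r(p_t))$.

\subsection{Network Structures}

Fix $\mu\in(0,1]$. A \emph{network structure} consists of a matrix $\Theta_0$ and a compact convex set $\cS=-\cS\subset\R^{N\times N}$ such that every $\Theta\in\Theta_0+\cS$ satisfies $\|\Theta\|\le1$ and $x^\top\Theta x\le-\mu\|x\|^2$ for all $x$. In particular, $\|A\|\le1$ for $A\in\cS$. A continuously differentiable demand function is \emph{admissible} if:
\begin{enumerate}
\item[(A1)] its Jacobian satisfies $\nabla\bar D(p)\in\Theta_0+\cS$ for all $p$;
\item[(A2)] $\nabla r$ is $2$-Lipschitz, and some $p^*$ with $\|p^*\|\le1/2$ satisfies $\nabla r(p)\cdot(p^*-p)\ge2\mu\|p-p^*\|^2$ for all $p$.
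\end{enumerate}
Linear demand $d_0+\Theta p$ with $\Theta\in\Theta_0+\cS$ is admissible whenever its unconstrained optimal price has norm at most $1/2$. Curvature and an interior optimum are standard assumptions in multi-product pricing \citep{kz}, but \citet{kst} do not make them. Integrating (A2) along segments gives
\begin{equation}\label{eq:quad}
\mu\|p-p^*\|^2\le r(p^*)-r(p)\le\|p-p^*\|^2 .
\end{equation}

We study two settings, indexed by $\iota\in\{0,1\}$. In both, the seller knows the structure, $\mu$ and $\sigma$. For $\iota=0$, demand is any admissible function. For $\iota=1$, demand is also linear and the seller is told $d_0$, as in \citet{kst}. The minimax regret $R^\iota_T(\cS)$ is the infimum over policies of the supremum of $\E\Delta_T$ over these demand functions and shocks.

Let $\|\cdot\|_\cS$ be the norm on the span of $\cS$ whose unit ball is $\cS$. The \emph{type constant} $\tau(\cS)$ is the least $\tau\ge1$ such that
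\[
\E\Big\|\sum_iz_iA_i\Big\|_\cS^2\le\tau^2\sum_i\|A_i\|_\cS^2
\]
for all finite families $(A_i)$, where the $z_i$ are independent standard normals. Every ellipsoid has $\tau=1$. More generally, suppose that $\cS$ is cut out of a linear subspace by constraints $\|\mathcal L_l(A)\|\le1$, where the $\mathcal L_l$ are linear matrix-valued maps with $n$ rows and columns in total. Then $\tau^2=O(\log n)$. To see this, arrange the $\mathcal L_l$ block-diagonally and integrate the bound
\[
\mathbb P\Big(\Big\|\sum_i z_iY_i\Big\|\ge u\Big)\le n\exp\Big(-\frac{u^2}{2\sum_i\|Y_i\|^2}\Big)
\]
of \citet[Theorem 1.5]{tropp}. This covers any combination of a known graph, entrywise bounds, symmetry, kernel smoothness and bounds on operator norms.

\subsection{The Transposition Cost}

For $\|q\|\le1$, let $G_qA=A^\top q+\iota Aq$. When $\Theta=\Theta_0+A$, this is the part of marginal revenue at $q$ that we will recover by using the structure. An \emph{experiment} is a finite list of price moves $x_1,x_2,\ldots\in\R^N$ and weights $B_0,B_1,\ldots\in\R^{N\times N}$. The transposition cost is the minimum over experiments
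\begin{equation}\label{eq:gamma}
\Gamma^\iota_T(q)=\min\Big\{\max_{A\in\cS}\Big\|G_qA-\iota B_0Aq-\sum_{k\ge1}B_kAx_k\Big\|^2
+\sum_{k\ge1}\|x_k\|^2+\frac1T\sum_{k\ge0}\|B_k\|_F^2\Big\},
\end{equation}
and we put $\Gamma^\iota_T=\sup_{\|q\|\le1}\Gamma^\iota_T(q)$. The three terms are the squared bias of a linear reconstruction, the revenue lost by moving prices, and the variance after $T$ periods. The weight $B_0$ reflects that a known baseline makes $Aq$ observable without moving.

Problem \eqref{eq:gamma} is a convex program. The reconstruction is linear in $B_0$ and $\Lambda=\sum_{k\ge1}\operatorname{vec}(B_k)x_k^\top$. Minimizing over factorizations of $\Lambda$ turns the last two terms into
\begin{equation}\label{eq:nuclear}
2\|\Lambda\|_*/\sqrt T+\|B_0\|_F^2/T ,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. The singular value decomposition gives an optimal factorization, so the minimum is attained with at most $N$ mutually orthogonal moves. We fix a measurable choice of such minimizers. For an ellipsoid, \eqref{eq:gamma} is a semidefinite program of size polynomial in $N$.

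The empty experiment shows that $\Gamma^\iota_T\le4$. By \eqref{eq:nuclear}, $\Gamma^\iota_T$ is nonincreasing in $T$, while $T\Gamma^\iota_T$ and $\sqrt T\,\Gamma^0_T$ are nondecreasing.

\begin{remark}[Notation]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the standard basis vectors. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mu$ and $\sigma$ unless stated otherwise. We drop $\iota$ when a statement covers both settings. We set $\eta_n=\Gamma^0_n+N/n$ if $\iota=0$, and $\eta_n=\Gamma^1_n+1/n$ if $\iota=1$. Thus $\eta_n$ is nonincreasing, and $n\eta_n$ is nondecreasing and at least one.
\end{remark}

\section{Analysis}

We first show that a whole experiment can be carried out, on average, in one period and at any amplitude.

\begin{lemma}\label{lem:oracle}
Let $\|q\|\le3/4$, $n\ge1$ and $0<a\le1/16$. The seller can post one random price $p$ with $\|p-q\|^2\le a$ and compute a vector $y$ such that, for every admissible demand and conditionally on the past,
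\[
\|\E y-\nabla r(q)\|\le\sqrt{\Gamma_n}+3\sqrt a,\qquad
\operatorname{Cov}(y)\preceq\Sigma,\qquad
\tr\Sigma\le Cn\big(\eta_n+\Gamma_n^2/a\big).
\]
The mean $\E y$ is determined by the demand function and $(q,n,a)$. The matrix $\Sigma=\Sigma(q,n,a)$ is known to the seller.
\end{lemma}

Our policy for a known structure is projected gradient ascent. Set $q_1=0$. In period $t$, apply Lemma~\ref{lem:oracle} with $q=q_t$, $n=t$ and $a=\min\{\eta_t,1/16\}$ to obtain $y_t$. Let $q_{t+1}$ be the projection of $q_t+y_t/(\mu t)$ onto the ball of radius $1/2$. The policy does not need to know $T$.

For the lower bound, consider matrices $A_1,\ldots,A_m$ in the span of $\cS$ and a price $\|q\|\le1$. Define
\[
A(z)=\sum_iz_iA_i,\qquad w_i=G_qA_i,\qquad v=\sum_i\|w_i\|^2,\qquad M(x)=\sum_iw_i(A_ix)^\top .
\]
For standard Gaussian $z$, the number $v$ is the variance of $G_qA(z)$, and $M(x)$ is its covariance with the demand response to the move $x$. We call the family a \emph{certificate of value $v$} at $(q,T)$ if
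\begin{equation}\label{eq:cert}
T\|M(x)\|_F^2\le\|x\|^2\quad\text{for all }x,\qquad \iota T\|M(q)\|_F^2\le v .
\end{equation}
Informally, no price move is informative enough to repay its cost within $T$ periods. For $s\ge1$, the certificate has \emph{size at most $s$} if either $\E\|A(z)\|_\cS^2\le s^2$ for standard Gaussian $z$, or $\|A(z)\|_\cS\le s$ for all $z\in[-1,1]^m$.

\begin{lemma}\label{lem:dual}
For every $(q,T)$ there is a certificate of value at least $\Gamma_T(q)/2$ and size at most $\tau(\cS)$.
\end{lemma}

\begin{lemma}\label{lem:lower}
If there is a certificate of value $v$ and size at most $s$ at $(q,T)$, then $R_T(\cS)\ge cTv/s^2$. This holds already for linear demand and Gaussian shocks.
\end{lemma}

These lemmas give our main result.

\begin{theorem}\label{thm:main}
For every network structure and all $N,T\ge1$, with $\tau=\tau(\cS)$,
\begin{align*}
c\Big[N\log\Big(1+\frac TN\Big)+\frac{T\Gamma^0_T}{\tau^2}\Big]&\le R^0_T(\cS)\le C\Big[N\log\Big(1+\frac TN\Big)+T\Gamma^0_T\Big],\\
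\frac{cT\Gamma^1_T}{\tau^2}&\le R^1_T(\cS)\le C\sum_{t=1}^T\Big(\Gamma^1_t+\frac1t\Big)\le C(1+T\Gamma^1_T)\log(2T).
\end{align*}
The lower bounds hold already for linear demand and Gaussian shocks.
\end{theorem}

For $\iota=0$, regret is thus the cost of learning $N$ demand levels plus the cost of transposition. The upper bound covers every admissible nonlinear demand function, while the lower bound uses linear ones. Nonlinearity and heavy tails therefore cost at most a factor $C\tau^2$. Since $\tau=1$ for ellipsoids, the first line is sharp up to constants for every such structure.

\subsection{Analysis of an Unknown Structure}

Suppose that the seller has $J$ candidate structures $(\Theta_0^{(j)},\cS^{(j)})$ and knows only that demand is admissible for at least one of them. A rich structure calls for more experimentation than a simple one can afford, which is the usual obstacle to adaptation. Here it can be overcome, because an experiment that is profitable at full amplitude is also profitable at a small amplitude. The seller can start small and scale up only after verifying a revenue gain.

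Let $f(q)=r(q)-4(\|q\|-1/2)_+^2$, where the known penalty keeps prices feasible. Let $\ell=\lceil C_0\log(2JT)\rceil$. A \emph{trial} at $(q,n,a)$ has three steps.
\begin{enumerate}
\item \emph{Propose.} For each structure, repeat the following $\ell$ times. Average $n$ outputs of Lemma~\ref{lem:oracle} at $(q,n,a)$, subtract the gradient of the penalty at $q$, and add an independent $\mathcal N(0,\Sigma/n)$ vector. Call the result $y$ and propose $q+\sqrt a\,y/\|y\|$, or $q$ if $y=0$.
\item \emph{Verify.} Estimate $f$ at $q$ and at each proposal by posting that price and taking the median of $\ell$ averages of realized revenue, each over $\lceil4096\sigma^2n\rceil$ periods, less the penalty.
\item \emph{Decide.} If the estimate for the best proposal exceeds that for $q$ by at least $9a$, accept: move $q$ to that proposal and double $a$. Otherwise reject.
\end{enumerate}
The policy starts at $q=0$ and runs \emph{sweeps} $i=0,1,\ldots$. Sweep $i$ uses $n_i=\lceil\theta^{-i/2}\rceil$, starts from $a=n_i^{-1/2}/16$, and runs trials until the first rejection. The constants $C_0$ and $\theta\in[1/2,1)$ are fixed in the proof. If ever $\|q\|>3/4$ or $a>1/16$, the policy posts $0$ from then on.

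\begin{theorem}\label{thm:adapt}
In either setting, for every $j\in[J]$ and every demand function admissible for structure $j$, this policy satisfies
\[
\E\Delta_T\le CJ\log^4(2JT)\Big(\sqrt T+T\min\{1,\eta^{(j)}_T\}\Big)
\le CJ\log^4(2JT)\Big(\sqrt T+\tau(\cS^{(j)})^2R_T(\cS^{(j)})\Big),
\]
where $\eta^{(j)}_T$ is the value of $\eta_T$ for structure $j$.
\end{theorem}

\begin{remark}
The term $\sqrt T$ cannot be replaced by a smaller power of $T$. Take $\iota=1$, $N=2$, $d_0=e_1/4$ and $\Theta=-I/2+\vartheta e_1e_2^\top$. The structures $\vartheta=0$ and $|\vartheta|\le1/4$ have minimax regrets $0$ and $O(\sqrt T)$. If a policy has regret at most $B\ge1$ at $\vartheta=0$ under Gaussian shocks, the Kullback--Leibler divergence from that model to model $\vartheta$ is at most $\vartheta^2B/\sigma^2$. The optimal prices differ by at least $|\vartheta|/4$. Le Cam's two-point bound with $\vartheta=c/\sqrt B$ then shows that the two regrets sum to at least $cT/B$.
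\end{remark}

\subsection{Analysis of Column-Wise Constraints and Off-Diagonal Sparsity}

Many structures restrict the effects of each price separately. Examples are a known graph, entrywise bounds and column diagonal dominance. For these the type constant can be removed.

\begin{theorem}\label{thm:column}
Suppose that $\cS=\{A:Ae_j\in\mathcal U_j\text{ for all }j\}$, where each $\mathcal U_j\subset\R^N$ is compact, convex and symmetric. Let
\[
\omega_j(q)=\max\{q\cdot u:\ u\in\mathcal U_j,\ (q\cdot u)\|u\|\le T^{-1/2}\}.
\]
Then, for all $N$ and $T$,
\[
R^0_T(\cS)\asymp N\log(1+T/N)+T\sup_{\|q\|\le1}\sum_j\omega_j(q)^2 .
\]
\end{theorem}

For instance, let $\Theta_0=-I/2$ and let $\cS$ consist of the diagonal matrices with entries in $[-1/4,1/4]$. Then $\omega_j^2=\min\{q_j^2/16,|q_j|/\sqrt T\}$, so $R^0_T\asymp\min\{T,\sqrt{NT}\}$. In contrast, the choice $B_0=2I$ gives $R^1_T\le CN\log(2T)$. As with one product, knowing the baseline can change the rate. Under off-diagonal sparsity it does not, as \citet{kst} expected.

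\begin{theorem}\label{thm:off}
In either setting, every network structure satisfies $R_T\le C\min\{T,N\sqrt T\}$. For $N\ge2$, the off-diagonally sparse structure
\[
\Theta_0=-I/2,\qquad \cS=\{A:\ |A_{ii}|\le1/8,\ \ |A_{ij}|\le1/(8N)\text{ for }i\ne j\}
\]
satisfies $R_T\ge c\min\{T,N\sqrt T\}$.
\end{theorem}

The hard instances for $\iota=1$ belong to the model of \citet{kst}, so their rate $N\sqrt T$ for this framework is indeed optimal. The difficulty comes from the weak cross-price effects, since diagonal networks are much easier. In the worst case, these weak effects are as costly to learn as arbitrary ones.

\subsection{Analysis of Spectral Sparsity}

Let the products have known features $g_i\in[0,1]^d$. We take $\Theta_0=-I/2$ for the own-price effects, and we let $\cS$ consist of the matrices
\[
A_{ij}=\frac{\kappa(g_i-g_j)}N,\qquad \kappa=\sum_{l\ge1}\sqrt{\lambda_l}\,a_l\varphi_l,\qquad\sum_la_l^2\le1 .
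\]
Here $(\varphi_l)$ is the real trigonometric basis of period $4$, ordered by frequency, with $|\varphi_l|\le\sqrt2$. We assume $\sum_l\lambda_l\le1/32$, which gives $\|A\|_F\le\|\kappa\|_\infty\le1/4$. The assortment is \emph{centrally symmetric} if $g_{\pi(i)}=g_0-g_i$ for some permutation $\pi$ and some vector $g_0$. A regular grid is an example.

\begin{lemma}\label{lem:spectral}
For $m\ge1$ let $\varrho_m=m^{-1}\sum_{l>m}\lambda_l$. Then:
\begin{enumerate}
\item[(i)] $\Gamma_T\le C(\varrho_m+m/\sqrt T)$ for every assortment;
\item[(ii)] $\Gamma_T\le C(\varrho_m+\sqrt{m/T})$ for every centrally symmetric assortment;
\item[(iii)] $\Gamma^1_T\le C(\varrho_m+m/T)$ for every assortment, if $\kappa$ is restricted to be even.
\end{enumerate}
\end{lemma}

In case (ii) a single price move, the mirror image of the current price vector, reveals $A^\top q$. We now take $\lambda_l=\rho^2l^{-2\beta/d}$ with $\beta>d/2$ and a small $\rho>0$, so that $\kappa$ ranges over a Sobolev ball of smoothness $\beta$.

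\begin{theorem}\label{thm:spectral}
The supremum of $R^1_T$ over all $N$ and all assortments in cases (i), (ii) and (iii) is of exact order
\[
T^{\frac{\beta+d}{2\beta+d}},\qquad T^{\frac{2\beta+d}{4\beta+d}}\qquad\text{and}\qquad T^{\frac d{2\beta+d}},
\]
respectively. If the seller knows only that $\beta\in[\beta_0,\beta_1]$, where $\beta_0>d/2$, one policy attains the rates in cases (i) and (ii) for all such $\beta$, up to a factor $\log^5(2T)$. Constants here may also depend on $d$, $\rho$ and the range of $\beta$.
\end{theorem}

The Sobolev spaces of different smoothness are the power spaces of a single kernel. The last claim thus solves, for these kernels, the misspecified problem posed by \citet{kst}. For $\iota=0$, the upper bounds in cases (i) and (ii) hold after adding $N\log(1+T/N)$.

\citet{kst} assume exponentially decaying eigenvalues. In that case Lemma~\ref{lem:spectral} with $m\asymp\log(2t)$ bounds the regret by $O(\sqrt T\log T)$, $O(\sqrt{T\log T})$ and $O(\log^2T)$ in the three cases. They also omit our factor $1/N$ and bound the operator norm instead. This at most multiplies $\varrho_m$ by $N^2$, so the first bound becomes $O(\sqrt T\log(NT))$. Under our curvature condition, this replaces their $N\sqrt T$.

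\section{Discussion}

For the structures covered here, a regret rate can be established by two finite-dimensional calculations. An experiment gives an upper bound, a certificate gives a lower bound, and Lemma~\ref{lem:dual} guarantees that a nearly matching pair exists.

The results have three limits. First, the upper bounds require curvature and an interior optimum. Second, we do not characterize nonconvex structures, such as $L_0$ sparsity with unknown support. Our bounds can also be far apart for convex sets with a large type constant, unless Theorem~\ref{thm:column} applies. Third, constants depend on $\sigma$ in units where the price ball has radius one, so we do not track price ranges that grow with $N$. We have not tried to optimize the dependence on $J$ or the logarithms in Theorem~\ref{thm:adapt}.

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Take the minimizer of \eqref{eq:gamma} at $(q,n)$. Multiplying the moves by a constant and dividing $B_1,B_2,\ldots$ by it leaves the bias unchanged. We may therefore arrange that
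\[
\sum_{k\ge1}\|x_k\|^2\le a,\qquad\sum_{k\ge1}\|B_k\|_F^2\le n\Gamma_n^2/a .
\]
If $\iota=1$, put $b=d_0$ and keep $B_0$. If $\iota=0$, put $b=0$ and reset $B_0=I$. In both cases $\|B_0\|_F^2\le n\eta_n$.

Draw independent $z_k$ with density $\cos^2(\pi z/2)$ on $[-1,1]$, and let $s_k=\pi\tan(\pi z_k/2)$. Then $\E z_k=\E s_k=0$ and $\E s_k^2=\pi^2$. Integration by parts gives $\E[s_kF(z)]=\E[\partial_kF(z)]$ for continuously differentiable $F$. Post $p=q+\sum_kz_kx_k$, which satisfies $\|p-q\|^2\le a$ by orthogonality. From the observed demand $D$, compute
\[
y=b+(\Theta_0+\Theta_0^\top)q+B(D-b-\Theta_0p),\qquad B=B_0+\sum_{k\ge1}s_kB_k .
\]

Let $F(p)=\bar D(p)-b-\Theta_0p$ and $\bar A=\E\nabla F(p)$. By (A1) and convexity, $\bar A\in\cS$. Also $\E[s_kF(p)]=\bar Ax_k$. If $\iota=1$, then $F(p)=\bar Ap$ and
\[
\E y-\nabla r(q)=B_0\bar Aq+\sum_{k\ge1}B_k\bar Ax_k-G_q\bar A ,
\]
which has norm at most $\sqrt{\Gamma_n}$. If $\iota=0$, then $\E y=\E\bar D(p)+\Theta_0^\top q+\sum_{k\ge1}B_k\bar Ax_k$. This is within $\sqrt{\Gamma_n}$ of
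\[
\E[\bar D(p)+\nabla\bar D(p)^\top q]=\E[\nabla r(p)-\nabla\bar D(p)^\top(p-q)],
\]
which in turn is within $3\sqrt a$ of $\nabla r(q)$.

The condition $\nabla r(p^*)=0$ gives $\|\bar D(p^*)\|\le1/2$, so $\|\bar D\|\le2$ on the unit ball. Hence $\|F\|\le3$ in both settings. Given $z$, the vector $F(p)+\epsilon$ thus has second-moment matrix at most $(9+\sigma^2)I$. It follows that
\[
\operatorname{Cov}(y)\preceq(9+\sigma^2)\E[BB^\top]=(9+\sigma^2)\Big(B_0B_0^\top+\pi^2\sum_{k\ge1}B_kB_k^\top\Big)=:\Sigma .
\]
This matrix is known and has the stated trace.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The squared bias in \eqref{eq:gamma} is linear in $A\otimes A$, so its maximum may be taken over the compact convex set $\operatorname{conv}\{A\otimes A:A\in\cS\}$. The objective is convex and continuous in $(B_0,\Lambda)$. By Sion's minimax theorem, we may fix one point of this convex hull without changing the optimal value. Write that point as $\sum_{i=1}^mA^0_i\otimes A^0_i$ with $\sum_i\|A^0_i\|_\cS^2\le1$.

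Let $W$ have columns $G_qA^0_i$, and let $U_x$ have columns $A^0_ix$. The bias term is now $\|W-\iota B_0U_q-\sum_{k\ge1}B_kU_{x_k}\|_F^2$. Define the linear map $\mathcal I(X)=[\tr(A^0_iX(A^0_j)^\top)]_{i,j}$, so that $\mathcal I(xx^\top)=U_x^\top U_x$. Minimizing over the weights is a ridge regression. With $X=\sum_kx_kx_k^\top$, it gives
\[
\Gamma_T(q)=\min_{X\succeq0}\big\{\tr X+\tr(WP_XW^\top)\big\},\qquad P_X=\big(I+T\,\mathcal I(X+\iota qq^\top)\big)^{-1}.
\]
Let $X$ be a minimizer and $P=P_X$. Differentiating in the directions $xx^\top$ and $\pm X$ yields
\begin{equation}\label{eq:foc}
T\|WPU_x^\top\|_F^2\le\|x\|^2,\qquad\tr X=T\tr\big(WP\,\mathcal I(X)PW^\top\big).
\end{equation}

Put $A_i=\sum_j(P^{1/2})_{ij}A^0_j$. For this family, $M(x)=WPU_x^\top$ and $v=\tr(WPW^\top)$. The first condition in \eqref{eq:cert} is the first part of \eqref{eq:foc}. The second part gives
\[
\tr X+\iota T\|M(q)\|_F^2=\tr\big(WP(P^{-1}-I)PW^\top\big)\le v .
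\]
This proves the second condition, and also $\Gamma_T(q)=\tr X+v\le2v$. Finally, $P\preceq I$, so adding an independent centered Gaussian vector to $P^{1/2}z$ makes it standard. Jensen's inequality then gives $\E\|A(z)\|_\cS^2\le\E\|\sum_iz_iA^0_i\|_\cS^2\le\tau^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Scaling.} Let $\delta=\mu/14$ and $s_0=\delta\min\{\sigma,1/2\}$. Replace $q$ by $\mu q/4$ and each $A_i$ by $(s_0/s)A_i$, keeping the notation. This multiplies $v$ by $(\mu s_0/(4s))^2$, and \eqref{eq:cert} implies
\begin{equation}\label{eq:scaled}
T\|M(x)\|_F^2\le\delta^2\sigma^2\|x\|^2,\qquad\iota T\|M(q)\|_F^2\le\delta^2\sigma^2v .
\end{equation}
It suffices to prove $R_T\ge Tv/32$ for the new $v$.

\emph{The prior.} Let $z$ be standard Gaussian. We construct a bounded Lipschitz function $\chi$ that vanishes unless $A(z)\in\cS$ and satisfies
\begin{equation}\label{eq:chi}
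\E\chi^2=1,\qquad\E[\nabla\chi\nabla\chi^\top]\preceq\delta^2I .
\end{equation}
Under the first size condition, $\E\|A(z)\|_\cS^2\le s_0^2$. For a unit vector $u$, Jensen's inequality given $u\cdot z$ shows that $\|A(u)\|_\cS\le s_0$. Hence $(1-\|A(z)\|_\cS)_+$ is $s_0$-Lipschitz. Its $L^2$ norm is at least $1-s_0\ge1/2$, and we normalize it to obtain $\chi$. Under the second size condition, take $\chi=\prod_i\chi_1(z_i)$, where $\chi_1$ is $(1-s_0|z_i|)_+$ normalized in $L^2$. The matrix in \eqref{eq:chi} is then diagonal by parity, with entries at most $4s_0^2\le\delta^2$. Our prior has density $\chi^2$ with respect to the Gaussian law.

\emph{The models.} Use independent $\mathcal N(0,\sigma^2I)$ shocks and the linear demand functions
\[
\bar D_z(q+x)=-(\Theta_0+\Theta_0^\top)q+\Theta_0(q+x)+A(z)(x+\iota q).
\]
If $\iota=1$, the baseline does not depend on $z$. Marginal revenue at $q$ is $w=Wz$, where $W$ now has columns $w_i$. Thus
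\[
r_z(q+x)-r_z(q)=w\cdot x+x^\top(\Theta_0+A(z))x .
\]
Suppose that $A(z)\in\cS$. Then $\|w\|\le2\|q\|\le\mu/2$, so $\|p^*-q\|\le\|w\|/(2\mu)\le1/4$ and the model is admissible. Taking $x=w/2$ shows that $r_z(p^*)-r_z(q)\ge\|w\|^2/4$.

Fix a policy. Let $x_t=p_t-q$ and $V=\sum_t\E[\chi^2\|x_t\|^2]$, where $\E$ averages over the Gaussian $z$ and the resulting trajectory. The Bayes regret is at least
\begin{equation}\label{eq:bayes}
\frac T4\E[\chi^2\|w\|^2]-\sum_{t=1}^T\E[\chi^2w\cdot x_t]+\mu V .
\end{equation}

\emph{The gain from moving prices.} The score of the trajectory with respect to $z_i$ is $S_i=\sigma^{-2}\sum_t\epsilon_t\cdot A_i(x_t+\iota q)$. Since prices are bounded, $\partial_i\E[x_t\mid z]=\E[x_tS_i\mid z]$. The vector
\[
S=\sum_iw_iS_i=\sigma^{-2}\sum_tM(x_t+\iota q)\epsilon_t
\]
is a sum of martingale differences given $z$. By \eqref{eq:scaled} and \eqref{eq:chi},
\[
\E[\chi^2\|S\|^2]\le2\delta^2(V/T+v),\qquad\E\|W\nabla\chi\|^2\le\delta^2v .
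\]
Gaussian integration by parts, followed by Young's inequality, gives
\begin{align*}
\E[\chi^2w\cdot x_t]&=\E\big[\chi x_t\cdot(\chi S+2W\nabla\chi)\big]\\
&\le\frac\mu2\E[\chi^2\|x_t\|^2]+\frac1\mu\E[\chi^2\|S\|^2]+\frac4\mu\E\|W\nabla\chi\|^2 .
\end{align*}
The sum over $t$ is at most $(\mu/2+2\delta^2/\mu)V+6\delta^2Tv/\mu\le\mu V+Tv/32$. A second integration by parts gives
\[
\E[\chi^2\|w\|^2]=v+2\E[\chi w\cdot W\nabla\chi]\ge v-\E[\chi^2\|w\|^2]-\delta^2v ,
\]
so $\E[\chi^2\|w\|^2]\ge v/4$. Hence \eqref{eq:bayes} is at least $Tv/16-Tv/32=Tv/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} With $a=\min\{\eta_t,1/16\}$ we have $\Gamma_t^2/a\le64\eta_t$, because $\Gamma_t\le4$. By Lemma~\ref{lem:oracle}, $y_t$ has bias at most $4\sqrt{\eta_t}$ and second moment at most $C(1+t\eta_t)\le Ct\eta_t$. Let $u_t=\E\|q_t-p^*\|^2$. Projection does not increase the distance to $p^*$, so (A2) gives
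\[
u_{t+1}\le u_t+\frac2{\mu t}\big(-2\mu u_t+4\sqrt{\eta_tu_t}\big)+\frac{C\eta_t}t\le\Big(1-\frac2t\Big)u_t+\frac{C\eta_t}t .
\]
Multiply by $t(t-1)$ and sum. Since $t\eta_t$ is nondecreasing, for $t\ge2$ we obtain
\[
t(t-1)u_{t+1}\le C\sum_{k=2}^tk\eta_k\le Ct(t-1)\eta_t .
\]
Thus $u_{t+1}\le C\eta_t\le2C\eta_{t+1}$. Also $u_t\le1$ and $\eta_1,\eta_2\ge1/2$. By \eqref{eq:quad}, the expected regret in every period $t$ is at most $C\min\{1,\eta_t\}$. For $\iota=0$, we sum this using $\Gamma^0_t\le\sqrt{T/t}\,\Gamma^0_T$ and $\sum_{t\le T}\min\{1,N/t\}\le2N\log(1+T/N)$. For $\iota=1$, we use $\Gamma^1_t\le(T/t)\Gamma^1_T$.

\emph{Lower bounds.} Lemmas~\ref{lem:dual} and~\ref{lem:lower} give $R_T\ge cT\Gamma_T/\tau^2$. It remains to obtain the first term for $\iota=0$. Fix $\Theta=\Theta_0$ and Gaussian shocks. Let the coordinates of $d_0$ be $\mu z_i/\sqrt N$, with independent $z_i$ of density $\cos^2(\pi z/2)$ on $[-1,1]$. Then $\|d_0\|\le\mu$, so $\|p^*\|\le1/2$. The regret in period $t$ is at least $\frac\mu4\|d_0+(\Theta_0+\Theta_0^\top)p_t\|^2$. Whatever the prices, the data amount to $t-1$ independent $\mathcal N(d_0,\sigma^2I)$ observations. The van Trees inequality \citep{gl} bounds the Bayes squared error of each coordinate below by the reciprocal of the sum of the sample and prior Fisher informations. These are $(t-1)/\sigma^2$ and $\pi^2N/\mu^2$. Summing over coordinates and periods gives $cN\log(1+T/N)$.
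\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Write $\eta_n=\eta_n^{(j)}$ and $\gamma(q)=f(p^*)-f(q)$. The penalty is convex, is minimized at $p^*$, and has an $8$-Lipschitz gradient. Hence $\nabla f$ is $10$-Lipschitz, and
\begin{equation}\label{eq:f}
\mu\|q-p^*\|^2\le\gamma(q)\le5\|q-p^*\|^2,\qquad\|\nabla f(q)\|\ge2\mu\|q-p^*\| .
\end{equation}
By \eqref{eq:quad} and $r(0)=0$, we have $r\le1/4$. So $f(q)\ge0$ implies both $\|q\|\le3/4$ and $\gamma(q)\le1/4$.

\emph{Step 1: small experiments succeed.} We claim that there is a constant $C_1\ge1$ with the following property. If
\begin{equation}\label{eq:far}
\gamma(q)\ge C_1(\eta_n+a),
\end{equation}
then each proposal from structure $j$ increases $f$ by at least $10a$ with conditional probability at least $1/20$.

Let $h=\nabla f(q)$ and $H=4\mu^2C_1/5$. By \eqref{eq:f} and \eqref{eq:far}, $\|h\|^2\ge H(\eta_n+a)$. Write $y=\bar y+\xi+\zeta$, where $\bar y$ is the mean, $\xi$ is the sampling error, and $\zeta$ is the added Gaussian vector. Lemma~\ref{lem:oracle} gives $\operatorname{Cov}(\xi)\preceq\Sigma/n$. If $H\ge64$, it also gives $\|\bar y-h\|\le4\sqrt{\eta_n+a}\le\|h\|/2$.

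Let $s^2=h^\top\Sigma h/n$. Cantelli's inequality gives $\mathbb P(h\cdot\xi\ge-s)\ge1/2$. Independently, $\mathbb P(h\cdot\zeta\ge s)\ge0.15$. Markov's inequality gives $\|\xi+\zeta\|^2\le80\tr\Sigma/n$ except with probability $0.025$. Therefore, with probability at least $0.05$,
\[
h\cdot y\ge\frac{\|h\|^2}2\qquad\text{and}\qquad
\sqrt a\,\|y\|\le\frac32\sqrt a\,\|h\|+C\sqrt{a\eta_n+\eta_n^2}\le\frac{C_2\|h\|^2}{\sqrt H},
\]
where $C_2$ does not depend on $C_1$. On this event, the proposal increases $f$ by at least
\[
\frac{\sqrt a\,h\cdot y}{\|y\|}-5a\ge\Big(\frac{\sqrt H}{2C_2}-5\Big)a .
\]
This is at least $10a$ for large $C_1$, which proves the claim. We set $\theta=C_1/(1+C_1)$.

\emph{Step 2: a good event.} Realized revenue has conditional variance at most $\sigma^2$, and $a\ge n^{-1/2}/16$. By Chebyshev's inequality, each revenue average errs by more than $a/2$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, each median does so with probability at most $e^{-\ell/8}$. Call a trial \emph{faulty} if some median errs by more than $a/2$, or if \eqref{eq:far} holds and no proposal gains $10a$. A trial is faulty with conditional probability at most $(J\ell+1)e^{-\ell/8}+(19/20)^\ell$, which is at most $T^{-3}$ for large $C_0$.

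For the analysis, let the last sweep run to completion. Every sweep started by period $T$ has $n_i\le3T$, because sweep $i-1$ lasts at least $n_{i-1}$ periods. There are thus at most $C\log(2T)$ sweeps, each with at most $1+\frac12\log_2n_i$ trials. Per-period regret is bounded, so the event that some trial is faulty contributes at most $C$ to the expected regret. Assume from now on that no trial is faulty.

Each acceptance then raises $f(q)$ by at least $8a$. Hence $f(q)\ge0$ throughout, and an acceptance requires $a\le1/32$. The conditions $\|q\|\le3/4$ and $a\le1/16$ are therefore never violated. Moreover, \eqref{eq:far} forces an acceptance.

\emph{Step 3: contraction.} Let $\gamma_i$ be the gap at the start of sweep $i$. Any amplitude $a$ used in this sweep is either the initial one or follows an acceptance that gained at least $4a$. So
\begin{equation}\label{eq:selffund}
a\le n_i^{-1/2}+\gamma_i-\gamma_{i+1}.
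\end{equation}
Put $Q_n=n\eta_n+\sqrt n$, which is nondecreasing and at least one. Condition \eqref{eq:far} fails at the rejection that ends the sweep. With \eqref{eq:selffund}, this gives $\gamma_{i+1}\le C_1(Q_{n_i}/n_i+\gamma_i-\gamma_{i+1})$, that is,
\[
\gamma_{i+1}\le\theta\,(\gamma_i+Q_{n_i}/n_i).
\]
Since $n_i/n_k\le2\theta^{-(i-k)/2}$ for $k\le i$, iterating yields $n_i\gamma_i\le CQ_{n_i}$.

Every posted price is within $\sqrt a$ of the current $q$, whichever structure proposed it. By \eqref{eq:quad}, \eqref{eq:f} and \eqref{eq:selffund}, each period of sweep $i$ costs at most $C(\gamma_i+n_i^{-1/2})\le CQ_{n_i}/n_i$. A trial lasts at most $CJ\ell^2n_i$ periods, and there are at most $C\log^2(2T)$ trials. Since $Q_{n_i}\le Q_{3T}\le3Q_T$, the total regret is at most $CJ\ell^4(T\eta_T+\sqrt T)$. It is also at most $CT$, which proves the first inequality. The second follows from Theorem~\ref{thm:main} and $\min\{T,N\}\le2N\log(1+T/N)$.
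\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:column}]
Fix $q$, and let $u_j$ attain $\omega_j=\omega_j(q)$. For $A_j=u_je_j^\top$ we have $w_j=\omega_je_j$ and
\[
\|M(x)\|_F^2=\sum_j\omega_j^2\|u_j\|^2x_j^2\le\|x\|^2/T .
\]
Also $A(z)\in\cS$ for $z\in[-1,1]^N$. This is a certificate of value $\sum_j\omega_j^2$ and size at most $1$. The lower bound follows from Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}.

For the upper bound, fix $j$ and any $\omega>\omega_j$, and put $\rho=1/(\omega\sqrt T)$. Every $u\in\mathcal U_j$ with $\|u\|\le\rho$ has $q\cdot u\le\omega$. Otherwise we could shrink $u$ until $q\cdot u=\omega$, contradicting the definition of $\omega_j$. The support function of the intersection of $\mathcal U_j$ with a ball is the infimal convolution of their support functions. So some vector $b_j$ satisfies
\[
\max_{u\in\mathcal U_j}|(q-b_j)\cdot u|+\rho\|b_j\|\le\omega .
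\]
Use the move $\lambda e_j$ with weight $e_jb_j^\top/\lambda$, where $\lambda^2=\|b_j\|/\sqrt T$, and omit it if $b_j=0$. Coordinate $j$ of the bias is at most $\omega$ in absolute value. The move and its weight cost $2\|b_j\|/\sqrt T\le2\omega^2$. Doing this for every $j$ and letting $\omega\downarrow\omega_j$ gives $\Gamma^0_T(q)\le3\sum_j\omega_j^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
Let $P$ be the orthogonal projection onto the span of orthonormal vectors $u_1,\ldots,u_k$. Then $PA^\top q=\sum_l(u_lq^\top)Au_l$. The experiment $x_l=T^{-1/4}u_l$, $B_l=T^{1/4}u_lq^\top$, $B_0=\iota P$ shows that
\begin{equation}\label{eq:proj}
\Gamma_T(q)\le\max_{A\in\cS}\|(I-P)G_qA\|^2+3k/\sqrt T .
\end{equation}
Taking $P=I$ and applying Theorem~\ref{thm:main} gives $R_T\le CN\sqrt T$. The bound $R_T\le CT$ follows from \eqref{eq:quad}.

For the lower bound, let $q=\mathbf 1/\sqrt N$ and $u_j=(e_{2j-1}-e_{2j})/\sqrt2$ for $j\le N/2$. Put $A_j=\alpha qu_j^\top$ with $\alpha^2=\min\{1/(32N),T^{-1/2}\}$. For $\|z\|_\infty\le1$, the entries of $A(z)$ are at most $\alpha/\sqrt{2N}\le1/(8N)$ in absolute value. We have $A_jq=0$, $w_j=\alpha u_j$, $\|M(x)\|_F\le\alpha^2\|x\|$ and $M(q)=0$. In both settings this is a certificate of value $\lfloor N/2\rfloor\alpha^2$ and size at most $1$. Apply Lemma~\ref{lem:lower}.
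\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Consider the linear map from the coefficients $(a_l)_{l>m}$ to matrices with the Frobenius norm. Its squared Hilbert--Schmidt norm is at most $2\sum_{l>m}\lambda_l$, so the square of its $(m+1)$st singular value is at most $2\varrho_m$. Hence every $A\in\cS$ is within Frobenius distance $\sqrt{2\varrho_m}$ of a fixed matrix space $\mathcal V$ of dimension at most $2m$. Let $P$ project onto the span of $\{Yq,Y^\top q:Y\in\mathcal V\}$. Its rank is at most $4m$, and $\|(I-P)G_qA\|^2\le8\varrho_m$ on $\cS$. Now \eqref{eq:proj} proves (i).

In case (ii), $A_{\pi(i)\pi(j)}=A_{ji}$. Thus $A^\top=\Pi A\Pi^\top$ for a permutation matrix $\Pi$ that does not depend on $\kappa$. Take the single move $x_1=\lambda\Pi^\top q$ with $B_1=P\Pi/\lambda$ and $B_0=\iota P$, where $\lambda^2=\sqrt{m/T}$. This reconstructs $PG_qA$ at cost at most $5\sqrt{m/T}+4m/T$. That proves (ii) for $m\le T$, and $\Gamma_T\le4$ covers $m>T$.

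In case (iii), $A$ is symmetric. The weight $B_0=2P$, with no moves, reconstructs $PG_qA$ at cost at most $16m/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Put $\nu=\beta/d$, so that $\varrho_m\le Cm^{-2\nu}$. In cases (i), (ii) and (iii), define $m_t$ as
\[
t^{1/(4\nu+2)},\qquad t^{1/(4\nu+1)},\qquad t^{1/(2\nu+1)},
\]
respectively. In each case $Tm_T^{-2\nu}$ is the claimed rate, and Lemma~\ref{lem:spectral} gives $\Gamma^1_t\le Cm_t^{-2\nu}$. Summing over $t$ in Theorem~\ref{thm:main} proves the upper bounds.

For unknown $\beta$, apply Theorem~\ref{thm:adapt} to a grid in $[\beta_0,\beta_1]$ that starts at $\beta_0$ and has mesh $1/\log(2T)$, so that $J\le C\log(2T)$. Rounding $\beta$ down to the grid enlarges the Sobolev ball and changes the rate by a bounded factor. The rates in cases (i) and (ii) are at least $\sqrt T$, so the additive term is absorbed.

For the lower bounds, let $m=k^d$ be the least $d$th power of an integer that is at least $m_T$, and put $h=1/(20k)$. Place $m$ products at the origin, and let $u$ be the normalized indicator vector of this group. Place $m$ further products, indexed by $j$, on a grid of spacing $h$ in $[0.2,0.25]^d$. In case (ii), add the images of all these products under $g\mapsto\mathbf 1-g$. Write $u'$ and $j'$ for the images of $u$ and $j$. Thus $N=2m$ or $N=4m$.

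Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $\psi(0)=1$. Set $\psi_j(x)=\psi((x+g_j)/h)$, extended periodically. Then
\[
\Big\|\sum_jz_j\psi_j\Big\|_{H^\beta}^2\le Ch^{d-2\beta}\|z\|^2 .
\]
This holds for integer $\beta$ because the supports are disjoint. It extends to other $\beta$ by H\"older's inequality on the Fourier coefficients. The norm defining our class is equivalent to the $H^\beta$ norm. So, for a small constant $c$, the matrices $A_j$ generated by $cm^{-\nu}\psi_j$ satisfy $\E\|A(z)\|_\cS^2\le1$. In case (iii) we use $\psi_j(x)+\psi_j(-x)$ in place of $\psi_j$, with the same conclusion.

The only feature differences in the support of $\psi_j$ are $0-g_j$ and, in case (ii), $(\mathbf 1-g_j)-\mathbf 1$. Take $q=u$. For some $\alpha=c'm^{-\nu-1/2}$ with $c'\le1/2$, direct calculation gives
\[
\begin{array}{c|c|c|c|c}
\text{case}&A_j&w_j&\max_{\|x\|=1}\|M(x)\|_F^2&\|M(q)\|_F^2\\\hline
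\text{(i)}&\alpha ue_j^\top&\alpha e_j&\alpha^4&0\\
\text{(ii)}&\alpha(ue_j^\top+e_{j'}u'^\top)&\alpha e_j&m\alpha^4&0\\
\text{(iii)}&\alpha(ue_j^\top+e_ju^\top)&2\alpha e_j&4m\alpha^4&4m\alpha^4
\end{array}
\]
Since $m\ge m_T$, we have $T\alpha^4\le1$ in case (i) and $Tm\alpha^4\le1$ in case (ii). In case (iii), $T\alpha^2\le1$, so $4Tm\alpha^4\le4m\alpha^2=v\le1$. Thus \eqref{eq:cert} holds in each case, with $v\ge m\alpha^2\ge cm_T^{-2\nu}$. Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Abeille and Lazaric(2017)]{al} Abeille M, Lazaric A (2017) Linear Thompson sampling revisited. \emph{Electron. J. Statist.} 11(2).
\bibitem[Agarwal et al.(2010)]{adx} Agarwal A, Dekel O, Xiao L (2010) Optimal algorithms for online convex optimization with multi-point bandit feedback. \emph{COLT}.
\bibitem[Besbes and Zeevi(2015)]{bz} Besbes O, Zeevi A (2015) On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. \emph{Management Sci.} 61(4).
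\bibitem[Boull\'e et al.(2024)]{bhot} Boull\'e N, Halikias D, Otto SE, Townsend A (2024) Operator learning without the adjoint. \emph{J. Machine Learn. Res.} 25.
\bibitem[Cartis and Scheinberg(2018)]{cs} Cartis C, Scheinberg K (2018) Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Programming} 169.
\bibitem[Chai et al.(2024)]{chai} Chai J, Duan Y, Fan J, Wang K (2024) Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.
\bibitem[Chaloner and Verdinelli(1995)]{cv} Chaloner K, Verdinelli I (1995) Bayesian experimental design: A review. \emph{Statist. Sci.} 10(3).
\bibitem[den Boer(2014)]{denboer} den Boer AV (2014) Dynamic pricing with multiple products and partially specified demand distribution. \emph{Math. Oper. Res.} 39(3).
\bibitem[Donoho(1994)]{donoho} Donoho DL (1994) Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22(1).
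\bibitem[Flaxman et al.(2005)]{fkm} Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. \emph{SODA}.
\bibitem[Foster et al.(2021)]{dec} Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.
\bibitem[Foster et al.(2019)]{fkl} Foster DJ, Krishnamurthy A, Luo H (2019) Model selection for contextual bandits. \emph{NeurIPS}.
\bibitem[Gill and Levit(1995)]{gl} Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem[Gratton et al.(2015)]{grvz} Gratton S, Royer CW, Vicente LN, Zhang Z (2015) Direct search based on probabilistic descent. \emph{SIAM J. Optim.} 25(3).
\bibitem[Juditsky and Nemirovski(2018)]{jn} Juditsky A, Nemirovski A (2018) Near-optimality of linear recovery from indirect observations. \emph{Math. Statist. Learn.} 1(2).
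\bibitem[Keskin et al.(2021)]{kst} Keskin NB, Simchi-Levi D, Talwai P (2021) Dynamic pricing and demand learning on a large network of products: A PAC-Bayesian approach. arXiv:2111.00790.
\bibitem[Keskin and Zeevi(2014)]{kz} Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Oper. Res.} 62(5).
\bibitem[Liu and Singh(2023)]{ls} Liu Y, Singh A (2023) Adaptation to misspecified kernel regularity in kernelised bandits. \emph{AISTATS}.
\bibitem[Locatelli and Carpentier(2018)]{lc} Locatelli A, Carpentier A (2018) Adaptivity to smoothness in X-armed bandits. \emph{COLT}.
\bibitem[Mueller et al.(2019)]{mst} Mueller J, Syrgkanis V, Taddy M (2019) Low-rank bandit methods for high-dimensional dynamic pricing. \emph{NeurIPS}.
\bibitem[Shamir(2013)]{shamir} Shamir O (2013) On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}.
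\bibitem[Tropp(2012)]{tropp} Tropp JA (2012) User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12(4).
\bibitem[Wagenmaker et al.(2021)]{wsj} Wagenmaker A, Simchowitz M, Jamieson K (2021) Task-optimal exploration in linear dynamical systems. \emph{ICML}.
\bibitem[Wang et al.(2026)]{wbbr} Wang X, Bastani H, Bastani O, Ren Z (2026) Learning to target with network interference. arXiv:2605.27794.
\bibitem[Zhu and Nowak(2022)]{zn} Zhu Y, Nowak R (2022) Pareto optimal model selection in linear bandits. \emph{AISTATS}.
\end{thebibliography}
\end{document}
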